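# Learning from Demonstrations: A Reward Built from the Classifier Replaces a Horizon Factor by the Mixing Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the reduction of Apprenticeship Learning (AL) to classification in discounted Markov Decision Processes (MDP). Piot, Geist and Pietquin proved that a classifier with error $\epsilon_C$ loses at most $2C_\nu\|\mathcal R\|_\infty\epsilon_C/(1-\gamma)^2$, and their analysis gave no reason to prefer Inverse Reinforcement Learning (IRL). We build an explicit reward from an arbitrary classifier, the dynamics and one expert state. The optimal policy of this reward loses at most $24\,\tau\,C_\nu\|\mathcal R\|_\infty\epsilon_C/(1-\gamma)$ in expectation, where $\tau$ is the smaller of the horizon and a mixing time of the expert. We show that this dependence on the error, the horizon and the mixing time is optimal. Without the dynamics, the quadratic bound cannot be improved, even for an expert which mixes in one step.

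## 1 Introduction

This paper studies what an apprentice gains by estimating a reward when it already has a classifier imitating the expert. With a discount factor $\gamma$, the effective horizon is $H=1/(1-\gamma)$. A classifier with error $\epsilon_C$ loses a value of order $H^2\epsilon_C$ [10,14,19], because one wrong action can take it away from the expert for the rest of the horizon. Piot, Geist and Pietquin [10] compared this bound with the one known for the IRL algorithm SCIRL [8]. They found no theoretical advantage in estimating a reward, although their experiments often showed one.

Our starting point is that an error has a lasting effect only if it leads to a region from which the classifier does not come back to its usual behavior. Such regions can be recognized from the dynamics, without knowing where the errors are. A reward which penalizes them makes the apprentice overrule the classifier where this matters.

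First, we define this reward and prove a bound which contains Theorem 1 of [10], with its constant, as a special case. It gives a loss of order $H\min(\tau_E,H)\,\epsilon_C$, where $\tau_E$ is a mixing time of the expert. The expert may be stochastic and sub-optimal, it need not belong to a policy class, and errors may be irreversible. Then, we treat an unknown mixing time, probabilistic classifiers, and experts which do not mix. When the examples follow the stationary distribution of the expert and the MDP has diameter $D$, we show that the best possible guarantee is of order

$$H\min\big(1,\ H\epsilon_C,\ \tau_E\epsilon_C,\ \sqrt{D\epsilon_C}\big).$$

Finally, we show that the reward remains useful when the dynamics is perturbed.

## 2 Background and Notations

### 2.1 General Notations

Measures on a finite set are row vectors and functions are column vectors, so $pf$ is the expectation of $f$ under $p$. We write $\mathrm{TV}(p,q)=\frac12\|p-q\|_1$ and $x_+=\max(x,0)$, and $\chi$ denotes an indicator. A stochastic matrix $K$ satisfies $\|xK\|_1\le\|x\|_1$, and $K(s)$ is its row of index $s$.

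### 2.2 Markov Decision Process

We consider a finite MDP $\{\mathcal S,\mathcal A,P,\mathcal R,\gamma\}$ with $0<\gamma<1$ and an initial distribution $\nu$. The dynamics $P$ is a stochastic matrix from $\mathcal S\times\mathcal A$ to $\mathcal S$. For a stationary policy $\pi$, the matrix $\Pi_\pi$ sends $s$ to $(s,a)$ with probability $\pi(a|s)$, and $P_\pi=\Pi_\pi P$.

Any policy, stationary or not, has a discounted occupancy $\mu_\pi(s,a)=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr(s_t=s,a_t=a)$, with state marginal $d_\pi$. With $v^\pi_{\mathcal R}$ the value function, we have [11]:

$$d_\pi=(1-\gamma)\nu+\gamma\mu_\pi P,\qquad \mathbb E_\nu[v^\pi_{\mathcal R}]=H\,\mu_\pi\mathcal R.\tag{1}$$

The MDP has diameter at most $D$ if any state can be reached from any other, by a suitable policy, in expected time at most $D$ [7].

### 2.3 AL Reduced to Classification

The expert $\pi_E$ is any stationary policy. The classifier $\pi_C$ is a deterministic policy, except in Sec. 3.3. Subscripts $E$ and $C$ refer to these two policies. The reward $\mathcal R$ is unknown, and the loss of a policy $\pi$ is

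$$G(\pi)=\mathbb E_\nu[v^{\pi_E}_{\mathcal R}-v^\pi_{\mathcal R}]\le H\|\mathcal R\|_\infty\|\mu_E-\mu_\pi\|_1.\tag{2}$$

Let $\ell(s)=1-\pi_E(\pi_C(s)|s)$. The classification error is $\epsilon_C=\nu\ell$. The concentration coefficient is $C_\nu=(1-\gamma)\sum_t\gamma^tc_\nu(t)$, where $c_\nu(t)$ is the smallest $c$ such that $\nu P_E^t\le c\nu$. Thus $d_E\le C_\nu\nu$. If $\nu$ is stationary for the expert, which we write $\nu=\rho_E$, then $d_E=\nu$ and $C_\nu=1$. Theorem 1 of [10] reads:

$$G(\pi_C)\le 2H^2C_\nu\|\mathcal R\|_\infty\epsilon_C.\tag{3}$$

For a time scale $\tau\ge1$, put $\beta=1-1/\tau$ and $K_\pi=(1-\beta)\sum_{t\ge0}\beta^tP_\pi^t$. The row $K_\pi(s)$ describes where $\pi$ spends roughly its first $\tau$ steps from $s$. The *mixing time* $\tau_E$ is the smallest number in $[1,\infty]$ such that, for every finite $\tau\ge\tau_E$:

$$\mathrm{TV}(K_E(s),K_E(s'))\le\tfrac14\quad\text{for all }s,s'\in\mathrm{Supp}(d_E).\tag{4}$$

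This condition only concerns the states visited by the expert. If its chain is irreducible, as assumed throughout [10], all rows of $K_E$ tend to $\rho_E$ as $\tau\to\infty$. So $\tau_E$ is finite, even for a periodic chain.

If the chain has a usual mixing time $t_{\rm mix}\ge1$, two rows of $P_E^t$ are within $2^{-\lfloor t/t_{\rm mix}\rfloor}$ in total variation [9]. The left side of (4) is then at most $2t_{\rm mix}/\tau$, so $\tau_E\le8t_{\rm mix}$.

## 3 Theoretical Study

This section gives the upper bounds and then compares them with earlier ones. The apprentice knows $P$, as in the planning step of the IRL experiments of [10]. It is not given $\nu$, $\pi_E$ or $\mathcal R$. All proofs are in the appendices.

### 3.1 A Reward Built from the Classifier

Fix a scale $\tau\in[1,H]$ and a reference state $z$, and let $\lambda=1-\tau/H=\tau(\gamma-\beta)$. Let $\omega(s,a)=P(\cdot|s,a)K_C$, which describes where the classifier goes after action $a$ is taken in $s$. We define:

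$$\varphi_{\tau,z}(s,a)=\lambda\Big(\mathrm{TV}\big(\omega(s,a),K_C(z)\big)-\tfrac14\Big)_+,\qquad
\mathcal R_{\tau,z}(s,a)=-\tau\,\chi_{\{a\ne\pi_C(s)\}}-\varphi_{\tau,z}(s,a).$$

The first term of the reward charges for overruling the classifier. The second charges for actions after which the classifier behaves differently than it does from $z$.

The apprentice policy $\pi_{\tau,z}$ is any deterministic stationary optimal policy for $\mathcal R_{\tau,z}$. Computing it takes one matrix inversion and the resolution of one MDP. We write $J(\pi)=-\mu_\pi\mathcal R_{\tau,z}\ge0$ for the average cost of $\pi$.

**Theorem 1.** *For all $\tau\in[1,H]$, all $z$, all $\mathcal R$ and every policy $\pi$:*

$$G(\pi)\le\frac{4H\|\mathcal R\|_\infty}{2-\lambda}\big(J(\pi_E)+J(\pi)\big).$$

*In particular, $G(\pi_{\tau,z})\le8H\|\mathcal R\|_\infty J(\pi_E)$.*

No mixing is assumed here. For $\tau=H$ we have $\lambda=0$, $\pi_{\tau,z}=\pi_C$, $J(\pi_C)=0$ and $J(\pi_E)\le HC_\nu\epsilon_C$, so the first inequality gives exactly (3). Our main result is that $\tau$ can be lowered to the mixing time.

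**Theorem 2.** *Let $\min(\tau_E,H)\le\tau\le H$ and $z\sim d_E$. Then, for all $\mathcal R$:*

$$\mathbb E_z\,\mathbb E_\nu\big[v^{\pi_E}_{\mathcal R}-v^{\pi_{\tau,z}}_{\mathcal R}\big]\le\frac{24\,\tau\,C_\nu\|\mathcal R\|_\infty}{1-\gamma}\,\epsilon_C.$$

When $\nu=\rho_E$, the state $z$ is one held-out example. In general it is obtained from one expert trajectory stopped at a geometric time. Compared with (3), one factor $H$ is replaced by $12\tau$.

### 3.2 Choosing the Reward from the Demonstrations

The quantity $J(\pi_E)$ is the mean of a known function over the expert's state-action pairs. It can therefore be estimated, and $\tau_E$ need not be known.

Let $\delta\in(0,1)$, $k=\lceil\log_2(2/\delta)\rceil$ and $u=\ln(12k/\delta)$. Take $k$ states $z_i\sim d_E$ and $n$ pairs $(s_l,a_l)\sim\mu_E$, independent of each other and of $\pi_C$. Let $\tau_j=\min(2^j,H)$ for $0\le j\le\lceil\log_2H\rceil$. Select the couple $(\hat\tau,\hat z)=(\tau_j,z_i)$ which minimizes

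$$\hat J(j,i)=-\frac1n\sum_{l=1}^n\mathcal R_{\tau_j,z_i}(s_l,a_l)+\frac{\tau_ju}{n}.$$

**Theorem 3.** *With probability at least $1-\delta$, for all $\mathcal R$:*

$$G(\pi_{\hat\tau,\hat z})\le768\,H\min(\tau_E,H)\,\|\mathcal R\|_\infty\Big(C_\nu\epsilon_C+\frac un\Big).$$

Only the selected reward has to be optimized.

### 3.3 Probabilistic Classifiers

For a stochastic expert, $\epsilon_C$ cannot go below the noise of the expert. One then learns a stochastic policy $\pi_C$, whose excess logarithmic loss is

$$\kappa_C=\mathbb E_{s\sim\nu}\big[\mathrm{KL}(\pi_E(\cdot|s)\,\|\,\pi_C(\cdot|s))\big].$$

Define $\varphi_{\tau,z}$ as before, and let $\pi'_{\tau,z}$ minimize

$$J'(\pi)=\mu_\pi\varphi_{\tau,z}+\tfrac12\big\|(\mu_\pi-d_\pi\Pi_C)(I-\beta P\Pi_C)^{-1}\big\|_1.$$

This is a linear program in the occupancy. Since $\nu$ is unknown, the apprentice solves it at the start of its run, with the Dirac mass at its initial state in place of $\nu$.

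**Theorem 4.** *Let $\tau_E\le\tau\le H/2$ and $z\sim d_E$. Then, for all $\mathcal R$:*

$$\mathbb E_z\,G(\pi'_{\tau,z})\le20H\|\mathcal R\|_\infty\sqrt{\tau C_\nu\kappa_C}.$$

### 3.4 Experts Which Do Not Mix

If $\nu=\rho_E$, the apprentice can compensate for slow mixing by returning regularly to its initial state. Let $\pi^L$ follow $\pi_C$ for $L$ steps, go back to $s_0$ in minimal expected time, and repeat.

**Theorem 5.** *Suppose that $\nu=\rho_E$, that the diameter is at most $D$ with $D\ge1$, and that $\epsilon_C\le\epsilon$ with $\epsilon>0$. For $L=\lceil\sqrt{2D/\epsilon}\rceil$ and all $\mathcal R$:*

$$G(\pi^L)\le2H\|\mathcal R\|_\infty\big(\sqrt{2D\epsilon}+\epsilon\big).$$

### 3.5 Earlier Performance Bounds

In this comparison, $\|\mathcal R\|_\infty=C_\nu=1$ and a finite horizon is informally identified with $H$.

*Pure classification.* The order $H^2\epsilon_C$ is tight for the classifier itself [14]. For the logarithmic loss, Xu, Li and Yu [20] obtain $H^2\sqrt{\kappa_C}$. Comparing whole trajectories, as Foster, Block and Misra [6] do, lowers this to $H^{3/2}\sqrt{\kappa_C}$. Theorem 4 gives $H\sqrt{\tau_E\kappa_C}$. The bounds of [6], extended to misspecified classes in [13], are linear in $H$ when data are counted in trajectories, each of which contains $H$ examples.

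*Interaction with the expert.* DAgger [15] replaces one factor $H$ by the largest cost of a single deviation. It needs expert labels on the states of the apprentice, and it gains nothing when a deviation is irreversible. Theorem 2 needs no such labels, and allows absorbing failure states which the expert avoids. The linear bounds of [17] assume a bounded density ratio between the apprentice and the expert.

*Known dynamics.* In the tabular case, [12] obtains $|\mathcal S|H^{3/2}/n$ from $n$ trajectories. Distribution matching [1,5] is linear in $H$ but has a slow rate.

For a concrete comparison, take a deterministic expert in a finite class $\mathcal F$ and $N$ examples drawn from $\rho_E$. Put $r=\ln|\mathcal F|/N$, so that a consistent classifier has error $O(r)$. Then (3) gives $H^2r$, as does [6] with the same number of pairs, and [5] gives $H\sqrt r$. Theorem 3 gives $H\tau_Er$, which is below both when $\tau_E\ll\min(H,r^{-1/2})$.

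*Rewards designed for imitation.* The closest works are those of Ciosek [3] and of Brantley, Sun and Henaff [2]. Ciosek rewards the demonstrated pairs and obtains a tabular guarantee, involving the mixing time, for a deterministic expert. Brantley et al. penalize the disagreement of an ensemble, and their analysis assumes a class containing the expert and involves a coefficient depending on this class. To our knowledge, Theorem 2 is the first bound linear in $H$ which uses only the mixing of the expert and the error of an arbitrary classifier on the expert's states.

*Borrowed ideas.* Deriving a reward from a classifier is the principle of SCIRL [8]. Running a cloned policy in the model to define a target is used in [12,18]. The matrix $K_C$ is a normalized successor representation [4]. The contraction step in the proof of Theorem 1 is classical in the perturbation theory of Markov chains [16]. Applied directly, that theory requires either that the classifier's own chain mixes, or that its error is small on its own states. The reward is what removes this requirement.

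## 4 Lower Bounds

This section shows that Theorems 2 and 5 cannot be improved, and that the dynamics is needed. The apprentice may be randomized and may use its whole history. It never observes rewards, and it sees $\nu$ only through samples.

**Theorem 6.** *Let $\gamma\ge\frac12$, $\epsilon\in(0,1]$ and $N\in\mathbb N$. In both statements, the instance has a deterministic optimal expert, $\nu=\rho_E$, $\epsilon_C\le\epsilon$, and rewards in $\{0,1\}$.*

*(a) Let $\tau\ge8$ and $D\ge1$. Consider any apprentice which is given $P$, $\pi_C$ and $N$ independent pairs from $\mu_E$. There is an instance with $\tau_E\le\tau$ and diameter at most $D$ on which*

$$\mathbb E\,G\ge\frac H{200}\min\big(1,\ H\epsilon,\ \tau\epsilon,\ \sqrt{D\epsilon}\big).$$

*(b) Consider any apprentice which is given $\pi_C$ but not $P$. Its training may use demonstrations, simulator calls and expert queries involving at most $N$ states in total. There is an instance with two actions, whose expert mixes in one step, on which*

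$$\mathbb E\,G\ge\frac H{10}\min(1,H\epsilon).$$

The four terms in (a) are matched, up to absolute constants, by the trivial bound $2H$, by (3), by Theorem 2 and by Theorem 5.

The number of states in these instances grows with $N$. So the theorem concerns guarantees expressed through the classification error. It does not exclude better ones for a small state space or a known policy class.

## 5 Dynamics Perturbations

The experiments of [10] suggest that a reward is more stable than a policy when the dynamics changes. Let $\tilde P$ satisfy $\mathrm{TV}(\tilde P(\cdot|s,a),P(\cdot|s,a))\le\eta$ for all $(s,a)$. We keep the reward $\mathcal R_{\tau,z}$ computed with $P$, and we let $\tilde\pi$ be optimal for it under $\tilde P$. The loss $\tilde G$ compares a policy with $\pi_E$, both being run under $\tilde P$.

**Theorem 7.** *Suppose that (4) holds for all $s,s'\in\mathcal S$ at some scale $\tau\in[1,H]$, and let $z\sim d_E$. Then, for all $\mathcal R$:*

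$$\mathbb E_z\,\tilde G(\tilde\pi)\le H\|\mathcal R\|_\infty\big(24\tau C_\nu\epsilon_C+30\tau^2\eta\big).$$

The classifier has no such property, even when $\epsilon_C=0$. Take a good initial state with reward 1 and a bad state with reward 0. Action 0 stays in place and action 1 leads to the good state. The classifier always plays 0, and the expert differs from it only in the bad state.

Now let action 0 lead from the good state to the bad one with probability $\eta$. The value of the expert decreases by at most $H\eta$. That of the classifier decreases by $H\gamma\eta/(1-\gamma+\gamma\eta)$, which is about $\gamma H^2\eta$ for small $\eta$.

## 6 Conclusion and Perspectives

We showed that a reward built from a classifier can give a much better policy than the classifier itself. One factor $1/(1-\gamma)$ in the bound of [10] becomes the mixing time of the expert, which is optimal for a reduction to classification. For a fast-mixing expert and a small error, the gain over any method without the dynamics is a full factor of the horizon.

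Our construction uses the transition probabilities, and Theorem 6(b) shows that a number of simulator calls independent of $|\mathcal S|$ cannot replace them. It would be useful to find structural assumptions under which the reward can be approximated in large state spaces. We have not shown that Theorems 4 and 7 are tight, and we have not evaluated the method experimentally.

## References

1. Abbeel, P., Ng, A.: Apprenticeship learning via inverse reinforcement learning. In: ICML (2004)
2. Brantley, K., Sun, W., Henaff, M.: Disagreement-regularized imitation learning. In: ICLR (2020)
3. Ciosek, K.: Imitation learning by reinforcement learning. In: ICLR (2022)
4. Dayan, P.: Improving generalization for temporal difference learning: The successor representation. Neural Computation (1993)
5. Espinosa-Dice, N., Choudhury, S., Sun, W., Swamy, G.: Efficient imitation under misspecification. arXiv:2503.13162 (2025)
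6. Foster, D., Block, A., Misra, D.: Is behavior cloning all you need? Understanding horizon in imitation learning. In: NeurIPS (2024)
7. Jaksch, T., Ortner, R., Auer, P.: Near-optimal regret bounds for reinforcement learning. JMLR (2010)
8. Klein, E., Geist, M., Piot, B., Pietquin, O.: Inverse reinforcement learning through structured classification. In: NIPS (2012)
9. Levin, D., Peres, Y.: Markov Chains and Mixing Times, 2nd edn. AMS (2017)
10. Piot, B., Geist, M., Pietquin, O.: Learning from demonstrations: Is it worth estimating a reward function? In: ECML PKDD (2013)
11. Puterman, M.: Markov Decision Processes. Wiley (1994)
12. Rajaraman, N., Han, Y., Yang, L., Ramchandran, K., Jiao, J.: Provably breaking the quadratic error compounding barrier in imitation learning, optimally. arXiv:2102.12948 (2021)
13. Rohatgi, D., Block, A., Huang, A., Krishnamurthy, A.,  Foster, D.: Computational-statistical tradeoffs at the next-token prediction barrier. arXiv:2502.12465 (2025)
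14. Ross, S., Bagnell, J.: Efficient reductions for imitation learning. In: AISTATS (2010)
15. Ross, S., Gordon, G., Bagnell, J.: A reduction of imitation learning and structured prediction to no-regret online learning. In: AISTATS (2011)
16. Seneta, E.: Perturbation of the stationary distribution measured by ergodicity coefficients. Advances in Applied Probability (1988)
17. Spencer, J., Choudhury, S., Venkatraman, A., Ziebart, B., Bagnell, J.: Feedback in imitation learning: The three regimes of covariate shift. arXiv:2102.02872 (2021)
18. Swamy, G., Rajaraman, N., Peng, M., Choudhury, S., Bagnell, J., Wu, Z., Jiao, J., Ramchandran, K.: Minimax optimal online imitation learning via replay estimation. In: NeurIPS (2022)
19. Syed, U., Schapire, R.: A reduction from apprenticeship learning to classification. In: NIPS (2010)
20. Xu, T., Li, Z., Yu, Y.: Error bounds of imitating policies and environments. In: NeurIPS (2020)

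## Appendix A: Proof of Th. 1

Let $Q=P\Pi_C$, a stochastic matrix on $\mathcal S\times\mathcal A$, and write $\varphi=\varphi_{\tau,z}$. For any policy, put $e_\pi=\mu_\pi-d_\pi\Pi_C$. Since $\pi_C$ is deterministic, $\|e_\pi\|_1=2\mu_\pi\chi_{\{a\ne\pi_C(s)\}}$. By (1):

$$\mu_\pi=(1-\gamma)\nu\Pi_C+\gamma\mu_\pi Q+e_\pi.$$

Thus $y=\mu_E-\mu_\pi$ and $e=e_E-e_\pi$ satisfy $y=\gamma yQ+e$, that is, $y(I-\beta Q)=(\gamma-\beta)yQ+e$.

As $Q^{t+1}=PP_C^t\Pi_C$, we have $Q(I-\beta Q)^{-1}=\tau PK_C\Pi_C$. Therefore:

$$y=\lambda\,yPK_C\Pi_C+e(I-\beta Q)^{-1}.$$

The first term is bounded as follows:

$$\begin{aligned}
\lambda\|yPK_C\Pi_C\|_1&\overset{(a)}{\le}\lambda\Big\|\sum_{s,a}y(s,a)\big(\omega(s,a)-K_C(z)\big)\Big\|_1\\
&\overset{(b)}{\le}\sum_{s,a}|y(s,a)|\Big(\frac\lambda2+2\varphi(s,a)\Big)\\
&\overset{(c)}{\le}\frac\lambda2\|y\|_1+2(\mu_E+\mu_\pi)\varphi.
\end{aligned}$$

Step (a) holds because $\Pi_C$ is stochastic and the entries of $y$ sum to zero. Step (b) uses the definition of $\varphi$, and step (c) uses $|y|\le\mu_E+\mu_\pi$. So:

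$$\Big(1-\frac\lambda2\Big)\|y\|_1\le2(\mu_E+\mu_\pi)\varphi+\big\|e(I-\beta Q)^{-1}\big\|_1.\tag{5}$$

The last term is at most $\tau(\|e_E\|_1+\|e_\pi\|_1)$. The right side of (5) is thus at most $2J(\pi_E)+2J(\pi)$, and (2) gives the first claim. The second follows from $\lambda\le1$ and $J(\pi_{\tau,z})\le J(\pi_E)$. ∎

## Appendix B: Proof of Th. 2

Put $\epsilon_d=d_E\ell\le C_\nu\epsilon_C$. By Theorem 1, it suffices to show that $\mathbb E_zJ(\pi_E)\le3\tau\epsilon_d$. If $\tau=H$, then $\varphi=0$ and $J(\pi_E)=\tau\epsilon_d$. So we assume that $\tau<H$, hence $\beta<\gamma$, and that (4) holds at scale $\tau$.

Let $g(s)=\mathrm{TV}(K_E(s),K_C(s))$, and define $Uf=\sum_{t\ge0}\beta^{t+1}P_E^tf$. The resolvent identity gives:

$$K_E-K_C=\beta(I-\beta P_E)^{-1}(P_E-P_C)K_C.$$

Row $s$ of $P_E-P_C$ has norm at most $2\ell(s)$, so $g\le U\ell$.

By (1), $d_EP_E\le d_E/\gamma$, hence $d_EP_E^t\le\gamma^{-t}d_E$. Moreover $\lambda\sum_{t\ge1}(\beta/\gamma)^t=\beta\tau\le\tau$. Thus, for every $f\ge0$:

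$$\lambda\,d_EP_EUf\le\tau\,d_Ef,\qquad\lambda\,d_EUf\le\tau\,d_Ef.\tag{6}$$

Let $\mu_E(s,a)>0$. Every successor $s'$ of $(s,a)$ lies in $\mathrm{Supp}(d_E)$, and so does $z$. By (4):

$$\mathrm{TV}(K_C(s'),K_C(z))\le g(s')+\tfrac14+g(z).$$

Averaging over $s'$ and using the convexity of the total variation, we get $\varphi(s,a)\le\lambda(Pg)(s,a)+\lambda g(z)$. Since $\mu_EP=d_EP_E$:

$$\mu_E\varphi\le\lambda\,d_EP_Eg+\lambda g(z).\tag{7}$$

Applying (6) with $f=\ell$, we obtain:

$$J(\pi_E)\le2\tau\epsilon_d+\lambda g(z),\qquad\mathbb E_z[\lambda g(z)]\le\tau\epsilon_d.\tag{8}$$

Hence $\mathbb E_zJ(\pi_E)\le3\tau\epsilon_d$. ∎

## Appendix C: Proof of Th. 3

Let $\bar X$ be the mean of $n$ independent copies of $X\in[0,1]$, and let $w>0$. On $[0,1]$ we have $\exp(x)\le1+2x$ and $\exp(-x)\le1-x/2$. By the exponential Markov inequality, with probability at least $1-2\exp(-w)$:

$$\bar X\le2\,\mathbb EX+w/n,\qquad\mathbb EX\le2\bar X+2w/n.$$

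Conditionally on the $z_i$, we apply this to $\chi_{\{a\ne\pi_C(s)\}}$ with $w=u$, and to each $\varphi_{\tau_j,z_i}$ with $w=u+j$. The total failure probability is at most $6k\exp(-u)=\delta/2$.

Since $j\le\tau_j$ and $u\ge1$, we have $u+j\le2\tau_ju$. Write $J_{j,i}$ for $J(\pi_E)$ under the reward $\mathcal R_{\tau_j,z_i}$. Outside the failure event, for all $(j,i)$:

$$J_{j,i}\le6\hat J(j,i),\qquad\hat J(j,i)\le2J_{j,i}+4\tau_ju/n.$$

Let $T=\min(\tau_E,H)$, and let $j$ be the first index with $\tau_j\ge T$, so that $\tau_j\le2T$. By (8) and Markov's inequality, each $z_i$ satisfies $J_{j,i}\le4\tau_j\epsilon_d$ with probability at least $\frac12$. This is trivial if $\tau_j=H$. Hence some $z_i$ does so with probability at least $1-2^{-k}\ge1-\delta/2$.

On both events, the selected reward satisfies:

$$J(\pi_E)\le6\big(8\tau_j\epsilon_d+4\tau_ju/n\big)\le96\,T(\epsilon_d+u/n).$$

Theorem 1 concludes. ∎

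## Appendix D: Proof of Th. 4

Let $\kappa(s)=\mathrm{KL}(\pi_E(\cdot|s)\|\pi_C(\cdot|s))$ and $\kappa_d=d_E\kappa\le C_\nu\kappa_C$, which we may assume finite. A superscript $s_0$ indicates that the initial distribution is the Dirac mass $\delta_{s_0}$.

The derivation of (5) holds for any initial distribution and does not use that $\pi_C$ is deterministic. With the minimality of $\pi'=\pi'_{\tau,z}$, it gives:

$$\|\mu^{s_0}_E-\mu^{s_0}_{\pi'}\|_1\le8\Big(\mu_E^{s_0}\varphi+\tfrac12\|e^{s_0}_E(I-\beta Q)^{-1}\|_1\Big).\tag{9}$$

We bound the mean of each term over $s_0\sim\nu$ and $z\sim d_E$.

*First term.* By convexity and the chain rule, $\mathrm{KL}(K_E(s)\|K_C(s))\le(U\kappa)(s)$. Pinsker's inequality $\mathrm{TV}^2\le\mathrm{KL}/2$ then gives $g^2\le U\kappa/2$. Inequality (7) still holds. Using Jensen's inequality, $\lambda\le1$ and (6), we get $\mathbb E_z[\mu_E\varphi]\le2\sqrt{\tau\kappa_d/2}$.

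*Second term.* Consider the chains with restarts $M_\pi=(\gamma P+(1-\gamma)\mathbf 1\delta_{s_0})\Pi_\pi$. By (1), $\mu_E^{s_0}M_E=\mu_E^{s_0}$ and $e_E^{s_0}=\mu_E^{s_0}(I-M_C)$.

On vectors whose entries sum to zero, $M_C$ acts as $\gamma Q$. So, with $\alpha=\beta/\gamma$:

$$e_E^{s_0}(I-\beta Q)^{-1}=\mu_E^{s_0}(I-M_C)(I-\alpha M_C)^{-1}=(1-\alpha)\sum_{t\ge0}\alpha^t\,\mu_E^{s_0}\big(M_E^{t+1}-M_C^{t+1}\big).$$

By the chain rule and stationarity, $\mathrm{KL}(\mu_E^{s_0}M_E^{t+1}\|\mu_E^{s_0}M_C^{t+1})\le(t+1)\,d_E^{s_0}\kappa$. Also $1/(1-\alpha)=\gamma\tau/\lambda\le2\tau$, because $\tau\le H/2$. By Pinsker's and Jensen's inequalities, the second term is at most $\sqrt{\tau\,d_E^{s_0}\kappa}$. Its mean over $s_0$ is at most $\sqrt{\tau\kappa_d}$.

Averaging (9) and using (2) gives the result, since $8(1+\sqrt2)<20$. ∎

## Appendix E: Proof of Th. 5

Let $p_t^s$ be the law of $(s_t,a_t)$ under $\pi_C$ started from $s$. Put $q_t=\gamma^t/\sum_{i<L}\gamma^i$ and $\sigma_s=\sum_{t<L}q_tp_t^s$.

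Given $s_0=s$, the cycles of $\pi^L$ are independent and identically distributed. Each has length $L+T$ with $\mathbb ET\le D$. The occupancy from $s$ therefore dominates $w\sigma_s$, where $w=(1-\gamma^L)/(1-\gamma^L\mathbb E\gamma^T)$. Since $1-\mathbb E\gamma^T\le(1-\gamma)D$:

$$1-w\le\frac{\gamma^L(1-\gamma)D}{1-\gamma^L}\le\frac DL.$$

Hence $\mathrm{TV}(\mu_{\pi^L},\mathbb E_{s\sim\nu}\sigma_s)\le D/L$.

Couple the expert and the classifier, from $s_0\sim\nu$, until their first disagreement. At every time the expert's pair has law $\mu_E$. A union bound thus gives $\mathrm{TV}(\mathbb E_{s\sim\nu}p_t^s,\mu_E)\le(t+1)\epsilon$.

As $q_t$ is non-increasing, $\sum_tq_t(t+1)\le(L+1)/2$. So:

$$\mathrm{TV}(\mu_{\pi^L},\mu_E)\le\frac DL+\frac{(L+1)\epsilon}2\le\sqrt{2D\epsilon}+\epsilon,$$

and (2) concludes. ∎

## Appendix F: Proof of Th. 6

In both parts, we draw a random instance depending on a large integer $M$ and we bound the mean loss from below. The classifier always plays action 0. The condition $\epsilon_C\le\epsilon$ will fail with probability tending to 0 as $M\to\infty$. Since $0\le G\le H$, discarding these instances changes the mean by $o(1)$. It therefore suffices to obtain, in the limit, a constant strictly better than the one claimed.

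### Part (a)

*The instance.* Let $L=\min(H,\tau/8,1/\epsilon,\sqrt{D/\epsilon})\ge1$ and $p=\epsilon L/2\le\frac12$. There are $M$ rooms, and room $m$ has three states $x_m,y_m^0,y_m^1$. The dynamics is as follows:

- In $x_m$, action $a\in\{0,1\}$ leads to $y_m^a$.
- In a state $y$, actions 0 and 1 stay in place with probability $1-1/L$. Otherwise they *reset* to a uniformly chosen $x_{m'}$.
- For each state $s$, a *jump* action leads to $s$ with probability $1/D$ and otherwise stays in place.

The diameter is thus at most $D$.

Draw independent bits $\theta_m$ of mean $p$. The reward is 1 for action $\theta_m$ in $x_m$ and for actions 0 and 1 in $y_m^{\theta_m}$. It is 0 otherwise. The expert plays $\theta_m$ in $x_m$, plays 0 in $y_m^{\theta_m}$, and acts optimally elsewhere.

Its stationary distribution gives mass $1/(M(L+1))$ to $x_m$ and $L/(M(L+1))$ to $y_m^{\theta_m}$. From these states it earns 1 at every step. We have $\epsilon_C\le\epsilon$ whenever $\sum_m\theta_m\le2pM$, which has probability tending to 1.

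From any state visited by the expert, the time $T$ of the first reset has mean at most $2L$. The corresponding row of $K_E$ dominates $\mathbb E[\beta^T]$ times one fixed distribution, and $\mathbb E[\beta^T]\ge1-2L(1-\beta)$. Hence $\tau_E\le8L\le\tau$.

*The loss.* Call a room *known* if it contains $s_0$ or one of the $N$ examples, and let $\zeta=(N+1)/M$. We condition on the examples and on $s_0$. The dynamics does not depend on $\theta$, so the bits of the other rooms keep their prior law and are independent of the apprentice's run.

Under the apprentice's conditional occupancy, define:

- $b$, the mass of the known rooms;
- $j$, the mass of the jump actions;
- $m_x$ and $m_y$, the masses of the non-jump actions in the states $x$ and $y$ of known rooms.

Let $\Lambda$ be the conditional mean of $G/H$. A jump loses 1, and any action in an unknown room loses at least $p$ in mean. So $\Lambda\ge\max(j,\,p(1-b))$.

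Summing the flow equation in (1) over the known rooms gives:

$$b\le(1-\gamma)+\gamma\Big(b-\frac{m_y}L+\frac\zeta L+\frac jD\Big).$$

As $L\le H$ and $\gamma\ge\frac12$, this implies $m_y\le2(1-b)+\zeta+jL/D$.

The same equation, summed over the states $y$ of known rooms, gives $\gamma m_x\le m_y+j$. Hence $b\le m_x+m_y+j\le3(m_y+j)$. Combining the two inequalities:

$$1-3\zeta\le7(1-b)+3j\Big(1+\frac LD\Big)\le\frac{10\Lambda}p,$$

where the last step uses $1\le1/(2p)$ and $L/D\le1/(2p)$. Therefore:

$$\Lambda\ge(1-3\zeta)\frac{\epsilon L}{20}\ge\frac{1-3\zeta}{160}\min\big(1,H\epsilon,\tau\epsilon,\sqrt{D\epsilon}\big).$$

Letting $M$ grow proves (a).

### Part (b)

*The instance.* Split $2M$ states uniformly at random into two sides of size $M$, and let $Z(s)\in\{0,1\}$ be the side of $s$. Draw independent bits $\xi(s)$ of mean $\epsilon/2$. Action $a\in\{0,1\}$ leads from $s$ to a uniform state of side $Z(s)\oplus\xi(s)\oplus a$. The reward is $1-Z(s)$.

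The expert plays $Z(s)\oplus\xi(s)$. It is optimal, and in one step it reaches its stationary distribution, which is uniform on side 0. The error $\epsilon_C$ is the mean of $\xi$ on that side, so it is at most $\epsilon$ with probability tending to 1.

*The loss.* Fix $T$, and reveal the pair $(Z(s),\xi(s))$ only when $s$ is first encountered, during training or during the run. The probability that one of $s_0,\dots,s_T$ has been encountered before is at most $(T+1)(N+T+1)/M$. Conditionally on being new, the next state is uniform among the states not yet encountered, whatever its side, and its bit $\xi$ is fresh.

So, up to a total variation $o(1)$, the first $T$ actions are independent of the independent bits $\xi(s_0),\dots,\xi(s_{T-1})$. Since $Z(s_t)=\bigoplus_{i<t}(a_i\oplus\xi(s_i))$, for $t\le T$:

$$\Pr(Z(s_t)=1)\ge\frac{1-(1-\epsilon)^t}2-o(1).$$

Letting $M$ and then $T$ tend to infinity, the mean loss is in the limit at least

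$$\sum_{t\ge0}\gamma^t\,\frac{1-(1-\epsilon)^t}2=\frac H2\cdot\frac{\gamma H\epsilon}{1+\gamma H\epsilon}\ge\frac H8\min(1,H\epsilon).$$

This proves (b). ∎

## Appendix G: Proof of Th. 7

Tildes denote quantities computed under $\tilde P$, the reward $\mathcal R_{\tau,z}$ being unchanged. By (1), $x=\tilde d_E-d_E$ satisfies $x=\gamma xP_E+e'$ with $\|e'\|_1\le2\eta$. As in Appendix A:

$$x=\lambda xK_EP_E+e'(I-\beta P_E)^{-1}.$$

The positive and negative parts of $x$ have the same mass, and any two rows of $K_E$ are within $\frac14$ in total variation. So $\|xK_E\|_1\le\frac14\|x\|_1$, which gives $\|x\|_1\le\frac83\tau\eta$. As $-\mathcal R_{\tau,z}$ takes its values in $[0,2\tau]$:

$$\tilde J(\pi_E)\le J(\pi_E)+\tfrac83\tau^2\eta.$$

Next, $y=\tilde\mu_E-\tilde\mu_{\tilde\pi}$ satisfies:

$$y=\gamma yQ+\tilde e_E-\tilde e_{\tilde\pi}+\gamma y(\tilde P-P)\Pi_C.$$

The last term has norm at most $2\eta\|y\|_1\le4\eta$. We include it in $e$ and apply (5). Using $\tilde J(\tilde\pi)\le\tilde J(\pi_E)$ and $\tau\ge1$:

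$$\|y\|_1\le8\tilde J(\pi_E)+8\tau\eta\le8J(\pi_E)+30\tau^2\eta.$$

Appendix B uses (4) only at scale $\tau$, so $\mathbb E_zJ(\pi_E)\le3\tau C_\nu\epsilon_C$. Inequality (2), applied under $\tilde P$, concludes. ∎
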